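# A Sublinear-Time Parallel Algorithm for the Assignment Problem with Costs Having Few Nonzero Digits: Rounding at All Scales at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The rounding algorithms of Tardos and Fujishige deal with large numbers one order of magnitude after another. The known parallel algorithms for the $n\times n$ assignment problem with large costs likewise take about $n$ consecutive rounds. We give a zero-error randomized algorithm that uses polynomially many processors and expected time $\tilde O(n^{9/10}s^{7/10})$, provided that every cost is a sum of at most $s$ signed powers of two. The exponents are unrestricted. Thus the problem is solved exactly in time $\tilde O(n^{9/10})$ for floating-point costs with mantissas of polylogarithmic length. For arbitrary costs, the same time yields a matching that is optimal after each cost is changed by a relative amount $1/\mathrm{poly}(n)$. Exact solution in sublinear time for arbitrary costs remains open. We also obtain a sublinear bound for unit-capacity circulations with such floating-point costs, and a deterministic $\tilde O(n^{2/3})$ algorithm for the lexicographically first maximal matching of any $n$-vertex graph.

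## 1. Introduction

É. Tardos [20] and S. Fujishige [4] solved the minimum-cost circulation problem in strongly polynomial time by rounding, respectively, the costs and the capacities. Both round to equally spaced values determined by the largest number still present. Smaller numbers are invisible until the larger ones have been settled, and each subproblem may settle only one constraint. The subproblems therefore form a long chain. We ask whether different orders of magnitude can be handled simultaneously, in the basic case of small capacities and large costs, the assignment problem.

Throughout, parallel algorithms use polynomially many processors, and $\tilde O$ hides factors polylogarithmic in the input length. For polynomially bounded integer costs, R. M. Karp, E. Upfal and A. Wigderson [12] and K. Mulmuley, U. V. Vazirani and V. V. Vazirani [16] obtained randomized polylogarithmic time; see [13] for the recent deterministic matching criterion. The parallel complexity for costs written in binary is a long-standing open question [8]. The time of scaling algorithms such as [6] grows linearly with the number of bits of the costs. Successive shortest paths take time $\tilde O(n)$, and J. B. Orlin's algorithm [17] for general networks also needs a linear number of rounds. The recent strongly polynomial parallel algorithms [10], [11] concern the trade-off between time and work.

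When the costs are distinct powers of two, the problem contains the lexicographically first maximal matching problem. For $m$ edges, the method of E. W. Mayr and A. Subramanian [15] solves the latter in time $\tilde O(\sqrt m)$; see also [2]. To our knowledge, no bound $n^{1-\delta}$ with $\delta>0$ was known for dense graphs even in this case.

**Theorem**: *Consider a bipartite graph with $n$ vertices on each side that has a perfect matching. Suppose that each cost is given as a sum of at most $s$ terms $\pm2^e$, with arbitrary integer exponents $e$. A minimum-cost perfect matching can be found by a zero-error randomized parallel algorithm with polynomially many processors in expected time $\tilde O(n^{9/10}s^{7/10})$.*

We round the potentials instead of the data. They are restricted to numbers with few nonzero digits, a set which is exponentially large and represents every scale. The rounded problem is a stable matching problem with implicitly given contracts. We solve it, up to a small set of discarded vertices, in time polylogarithmic in the number of contracts (Lemma 5). Vertices whose potentials need too many digits are separated and treated recursively. The discarded vertices are finally reinserted by shortest paths.

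Several ingredients are borrowed. Discretizing prices to obtain a stable matching problem is due to Crawford and Knoer [1]. We use the linear description of stable matchings (see [19]), and our truncation step is suggested by the quantile rounding of Teo and Sethuraman [21]. We also use multiplicative weights [3] and the random radii of Linial and Saks [14]. Fast algorithms for almost stable matchings, such as [18], bound the number of blocking pairs. We need the stronger property that few vertices meet all blocking pairs.

## 2. Definitions and Preliminaries

Logarithms are to base 2. The graph has vertex set $V=V^+\cup V^-$, with $|V^+|=|V^-|=n\ge2$, and arcs directed from $V^+$ to $V^-$. For $K\subseteq V$, put $K^\pm=K\cap V^\pm$. We make the graph complete by giving the missing arcs a sufficiently large power of two as their cost.

Sort the exponents, and shorten every gap between consecutive ones to at most $\lceil\log(2ns)\rceil+1$. This preserves the sign of every sum of at most $2ns$ of the signed terms, and hence the optimal matchings. After scaling, we may assume that the costs $\gamma(a)$ are integer multiples of a power of two greater than $n$, and that $|\gamma(a)|<2^L$, where $L$ is polynomial in $n$ and $s$. For a potential $p:V\to\mathbb Z$ and $a=(u,v)$, put
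$$\gamma_p(a)=\gamma(a)+p(u)-p(v).\tag{2.1}$$

A *round* is a computation taking time polylogarithmic in $nL$ on $\mathrm{poly}(nL)$ processors. Arithmetic on numbers of polynomial length, sorting, shortest paths and maximal matchings [9] take one round. A maximum bipartite matching takes $O(1)$ expected rounds [16], since the answer can be checked by searching for an augmenting path.

Let $\|x\|$ be the distance from $x$ to the nearest integer. For an integer $t$ and $j\ge0$, define
$$\omega_j(t)=\sum_{i\ge j}\|t/2^i\|,\qquad \omega=\omega_0 .\tag{2.2}$$
These functions are even and subadditive, and $\omega(2^e)=1$ for $e\ge0$. Thus $\omega(\gamma(a))\le s$. Moreover, for an integer $c\ge0$,
$$|t|\le2^{j+c}\ \Longrightarrow\ \omega_j(t)\le c+2.\tag{2.3}$$

The first lemma provides the rounded values.

**Lemma 1**: Let $\theta\ge4$ be a power of two and $D$ a positive integer, with $D$ and $\log\theta$ polynomial in $nL$. There is a nondecreasing map $\phi:\{0,\dots,N_0\}\to\mathbb Z$, with $\log N_0=\tilde O(D)$, whose range contains every $t$ with $|t|\le\theta$ and $\omega(t)\le2D$. Both $\phi(\kappa)$ and $|\{\kappa\mid\phi(\kappa)\le t\}|$ can be computed in one round.

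(Proof) For $-\theta\le t<3\theta$, write $t+\theta$ with $\ell=\log\theta+2$ bits as $0^{l_1}1^{l_2}0^{l_3}\cdots$. Here $l_1$ may be zero, and $l_k=0$ after the string ends. Let $E(t)$ be the number whose digits in base $\ell+1$ are the first $H=8D+4$ terms of $\ell-l_1,\ l_2,\ \ell-l_3,\ l_4,\dots$. Comparing two strings at the first run in which they differ shows that $E$ is nondecreasing. For $0\le\kappa\le N_0=E(3\theta-1)$, put $\phi(\kappa)=\min\{t\mid E(t)\ge\kappa\}$. Then $\phi(\kappa)\le t$ if and only if $\kappa\le E(t)$, which gives the counting function.

If bits $i$ and $i+1$ of $t+\theta$ differ and $i\le\ell-4$, then $\|t/2^{i+2}\|\ge1/4$. Hence $\omega(t)\le2D$ implies that there are at most $H$ runs. In that case $E(t)$ determines $t$, so $\phi(E(t))=t$.

Finally, for some $k\le H$, the string of $\phi(\kappa)$ is the least one whose first $k-1$ runs are those prescribed by $\kappa$ and whose $k$th run has a certain length. There are $O(H\ell)$ such candidates, and they can be tested in parallel. □

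Next, let $g_1,\dots,g_J$ be real functions on a set of vertices, and let $b$ be a positive integer. Draw independent integers $\rho_i\ge0$ with $\Pr(\rho_i\ge t)=(1-\lambda)^t$. A vertex $w$ is *reached* at the first $i$, if any, with $g_i(w)+\rho_i\ge-b$. It is then *assigned to $i$* if $g_i(w)+\rho_i\ge0$, and *rejected* otherwise. We call this the *threshold test*.

**Lemma 2**: We have $\Pr(w\text{ is rejected})\le\lambda b\Pr(w\text{ is reached})$. If $w$ is assigned to $i$, $w'$ is not reached before $i$, and $|g_i(w)-g_i(w')|\le b$, then $w'$ is assigned to $i$ or rejected.

(Proof) Given that $w$ is reached at $i$, the excess of $\rho_i$ over the least value that reaches $w$ is again geometric. Rejection requires this excess to be less than $b$, which has probability at most $\lambda b$. The second assertion follows from the definitions. □

A *market* consists of sellers, buyers and *contracts*. Each contract joins a seller and a buyer, and parallel contracts are allowed. Every vertex has a strict preference order on its contracts. A contract outside a matching $M$ *blocks* $M$ if each of its ends is uncovered or prefers it to its contract in $M$. A matching is *stable* if nothing blocks it. It is *internally stable* if no contract with both ends covered blocks it. Stable matchings exist [5].

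A market is *indexed* if the following (i) and (ii) hold.

(i) The contracts of each seller–buyer pair are indexed by an interval of integers. The seller prefers larger indices and the buyer smaller ones.

(ii) Given a contract $e$ at a vertex $w$ and a pair containing $w$, one can compute in one round how many contracts of that pair $w$ prefers to $e$.

Let $n'$ bound the number of vertices on each side, and let $N\ge2$ bound the number of contracts. In the following lemmas, $n'$, $\log N$, $1/\varepsilon$ and $1/\eta$ are polynomial in $nL$. The notation $\tilde O$ does not hide $\log N$.

Let $x$ be a nonnegative function on the contracts. Write $|x|$ for its total mass and $x(w)$ for its mass at a vertex $w$. It is a *fractional matching* if $x(w)\le1$ for all $w$. Let $\alpha(e)$ and $\beta(e)$ be the masses of the contracts that the seller and the buyer of $e$, respectively, strictly prefer to $e$. Define
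$$\mathrm{vi}(e)=\max\{0,\,1-\alpha(e)-\beta(e)-x(e)\},\qquad \Lambda(x)=\max_{M}\sum_{e\in M}\mathrm{vi}(e),\tag{2.4}$$
where $M$ ranges over all matchings. The incidence vector of a stable matching has $\Lambda=0$.

**Lemma 3**: Let $x$ be a fractional matching, $M$ a stable matching and $X$ a set of vertices. Let $M'$ be a stable matching of the submarket formed by the contracts with $\alpha(e)<1/3$ and no end in $X$. Then
$$|M'|\ge|M|-4\Lambda(x)-3|X|.\tag{2.5}$$
The same holds with $\beta$ in place of $\alpha$.

(Proof) Every contract is in $M$ or is worse, at one of its ends, than the contract of $M$ there. For $e\in M$ with seller $u$ and buyer $v$, the mass of $e$ and of the contracts worse than $e$ at $u$ or $v$ is at most
$$x(u)+x(v)-\alpha(e)-\beta(e)-x(e)\le x(u)+x(v)-1+\mathrm{vi}(e).$$
Summing over $M$ gives $|x|\le2|x|-|M|+\Lambda(x)$, that is,
$$|M|\le|x|+\Lambda(x).\tag{2.6}$$

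Put $z(e)=\max\{0,\min\{x(e),1/3-\alpha(e)\}\}$. Each seller $u$ has $z(u)=\min\{x(u),1/3\}$, so $|z|\ge|x|/3$. The $z$-mass meeting $X$ is at most $|X|$. Every other contract with $z>0$ lies in the submarket, so it is in $M'$ or is worse at one end than the contract of $M'$ there.

For $e\in M'$, the $z$-mass of $e$ and of the contracts worse at its seller is at most $1/3-\alpha(e)$. The mass of the contracts worse at its buyer is at most $1-\beta(e)-x(e)\le\alpha(e)+\mathrm{vi}(e)$. Therefore $|x|/3-|X|\le|M'|/3+\Lambda(x)$. Together with (2.6), this gives (2.5). □

By (2.6), all stable matchings of a market have the same size.

**Lemma 4**: In an indexed market, a fractional matching $x$ with support of polynomial size and $\Lambda(x)\le\varepsilon n'$ can be found deterministically in $\tilde O(\varepsilon^{-2}\log N)$ rounds.

(Proof) Let $\delta$ be a power of $1/2$, to be fixed below. Each seller runs the Hedge algorithm [3] on its contracts and one null option. In iteration $t$, the sellers' distributions form a function $x_t$. We shall see that, for each pair, $x_t$ is constant on each of $O(t)$ index intervals.

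Divide each such interval into $1/\delta$ consecutive blocks of nearly equal size, and move the mass of each block to one of its contracts. Call the result $\tilde x_t$. A cutoff in a preference order splits at most one block of each interval, and a block with more than one contract has at most a $2\delta$ fraction of the interval's mass. Hence, for a contract $e$ joining $u$ and $v$, the quantity $\alpha(e)+\beta(e)+x(e)$ changes by at most $2\delta(x_t(u)+x_t(v))$. The masses at vertices do not change.

With respect to $\tilde x_t$, the function $\mathrm{vi}$ has polynomially many constant pieces on each pair. So we can find the most violated contract of each pair in one round. Group those with violation greater than $\delta$ into dyadic ranges, take a maximal matching in each group, and let $M_t$ be the one of largest total violation. This total is at least $(\Lambda(\tilde x_t)-\delta n')/(4\log(2/\delta))$. Let $S_t$ be the set of buyers of mass greater than 1, and define the affine function
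$$F_t(x)=\sum_{e\in M_t}\bigl(1-\alpha(e)-\beta(e)-x(e)\bigr)+\sum_{v\in S_t}\bigl(x(v)-1\bigr).\tag{2.7}$$

The loss of a contract is its coefficient in $F_t$, and the null option has loss 0. The losses are integers in $[-2,1]$ and are constant on $O(1)$ intervals per pair. This justifies the representation of $x_t$. The weights are powers of a fixed rational number, so each iteration takes $O(1)$ rounds.

Over $T$ iterations, the regret of each seller against any fixed option is $O(\sqrt{T\log N}+\log N)$ [3]. Every $F_t$ is nonpositive at a stable matching. Thus, for $T=O(\delta^{-2}\log N)$, some $t\le T$ has $F_t(x_t)\le\delta n'$, and hence $F_t(\tilde x_t)\le5\delta n'$. For this $t$, both $\Lambda(\tilde x_t)$ and the total excess mass at buyers are $O(\delta\log(2/\delta))n'$.

Scale down the contracts at overloaded buyers. This increases $\Lambda$ by at most twice the mass removed. A suitable $\delta$ with $1/\delta=\tilde O(1/\varepsilon)$ completes the proof. □

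**Lemma 5**: Suppose that an indexed market with $n'$ vertices on each side has a perfect stable matching. Then an internally stable matching of size at least $(1-\eta)n'$ can be found deterministically in $\tilde O(\eta^{-2}\log^4N)$ rounds.

(Proof) Put $\varepsilon=\eta/(41\lceil\log N\rceil)$, and repeat the following $\lceil\log N\rceil$ times.

Compute $x$ by Lemma 4. Find a maximal matching among the contracts with
$$\alpha(e)<1/3,\qquad\beta(e)<1/3,\qquad x(e)<1/6,$$
and let $X$ be its vertex set. Each such contract has violation greater than $1/6$, so $|X|\le12\varepsilon n'$. Delete $X$. Of the two submarkets given by $\alpha(e)<1/3$ and by $\beta(e)<1/3$, retain the one with fewer contracts. It is again indexed.

A contract belonging to both submarkets has $x(e)\ge1/6$, so there are at most $6n'$ of these. The number of contracts therefore falls from $Y$ to at most $Y/2+3n'$. By Lemma 3, the size of the stable matchings falls by at most $40\varepsilon n'$.

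At most $7n'$ contracts remain at the end. Run the Gale–Shapley algorithm, letting all uncovered sellers with untried contracts propose simultaneously. Within $O(1/\varepsilon)$ rounds there is a moment with at most $\varepsilon n'$ such sellers. Stop then. The current matching is internally stable in the remaining market. Continuing to a stable matching could add at most $\varepsilon n'$ to its size, so its size is at least $(1-\eta)n'$.

Every removed contract has a deleted end, or has an end at which it is worse than all remaining contracts. Hence the matching is also internally stable in the original market. □

## 3. A Sublinear-Time Algorithm

Let $\Theta$ be the least power of two with $\Theta\ge2^{14}n$, and put
$$b=s+\log\Theta+3,\qquad\mu=\log\Theta+4.$$
If $b^7>n$, we discard all vertices and perform only Step 2 below, which is within the claimed time. Otherwise, let $1/\lambda$ be the least power of two not below $(b^3n)^{1/10}$, so that $b\le1/\lambda\le2n$. With a sufficiently large constant $C$, put
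$$D=2\lceil C\lambda^{-1}\log(nL)\rceil,\qquad P=2^{14}D,\qquad Q=\lceil P/(\lambda b)\rceil.\tag{3.1}$$
In particular, $D/2>b+\mu+2$.

The algorithm maintains an integer potential $p$ and disjoint vertex sets called *classes*. Vertices in no class are *discarded*. A class $K$ has a *size* $|K^+|=|K^-|$ and a *precision* $\tau_K$, which is a power of two. We write $\theta_K=\Theta\tau_K$, and call $K$ *finished* if $\tau_K=1$. The following conditions are maintained.

(I) Every arc inside a class $K$ has $\gamma_p\ge0$, and $K$ has a perfect matching of arcs with $\gamma_p\le\tau_K$.

(II) Every arc joining different classes $K$ and $K'$ has $\gamma_p\ge\theta_K+\theta_{K'}$.

To *trim* a vertex set at precision $\tau$ is to find a maximum matching among its arcs with $\gamma_p\le\tau$. The covered vertices become a class of precision $\tau$, and the others are discarded.

Every threshold test uses the parameters $\lambda$ and $b$, and rejected vertices are discarded. If some $\rho_i$ exceeds $D/2$, the test *aborts* and the whole class is discarded.

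**Algorithm**

**Step 0**: Put $p=2^L$ on $V^+$ and $p=0$ on $V^-$. Let $V$ be the only class, with precision $2^{L+1}$.

**Step 1**: While there is an unfinished class, carry out the following *epoch* for all unfinished classes in parallel.

Let $k_0$ be the size of the class. Apply Refine to it, then to its successor, and so on. Stop when the successor is finished or has size at most $0.99k_0$. If this has not happened after $P$ applications, apply Split to the last successor. The other classes created wait for the next epoch.

**Step 2**: Let $M$ be the union of the matchings in (I). Restore the discarded vertices one pair $u\in V^+$, $v\in V^-$ at a time. Each time, augment $M$ along a shortest $u$–$v$ path in the residual graph on the vertices now present. Output $M$.

(End)

**Refine**, for a class $K$ of size $k$, precision $\tau=2^h$ and $\theta=\Theta\tau$:

(a) Call $K$ *aligned* if there is $r\in K^+$ such that at least $0.9k$ vertices $u\in K^+$ satisfy $\|(p(u)-p(r))/\theta\|\le1/64$.

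If $K$ is aligned, fix such an $r$, call these vertices *good*, and put $R=\theta/32$. Let $\pi(w)$ be a point nearest to $p(w)$ in $p(r)+\theta\mathbb Z$ if $w$ is good, and in $p(r)+\tau\mathbb Z$ for every other $w\in K$.

If $K$ is not aligned, put $R=\theta/1024$, and let $\pi(w)$ be a multiple of $\tau$ nearest to $p(w)$.

In both cases,
$$|\pi(w)-p(w)|\le R/2,\qquad \pi(w)-\pi(w')\in\tau\mathbb Z,\qquad R\ge16n\tau.\tag{3.2}$$

(b) Form the following market, with $\phi$ given by Lemma 1. The sellers are $Q+1$ copies of each $u\in K^+$, together with $k$ *fillers*. The buyers are $Q$ copies of each $v\in K^-$, together with two *outlets* for each $u\in K^+$. There are three kinds of contracts.

- A copy of $u$ and a copy of $v$ have a contract of index $\kappa$, with seller's price $\pi(u)+\phi(\kappa)$ and buyer's price $\pi(u)+\phi(\kappa)+\gamma(u,v)$. It is present if these prices are within $R$ of $p(u)$ and $p(v)$, respectively.
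- Each copy of $u$ has one contract with each outlet of $u$, at seller's price $\pi(u)$.
- Each filler has one contract with each outlet.

Selling copies prefer higher prices, buying copies prefer lower prices, and outlets prefer copies to fillers. Ties are broken by a fixed order of the pairs, and within a pair by index, so that the market is indexed.

Use Lemma 5 to find an internally stable matching that leaves at most $k/100$ vertices uncovered.

(c) Discard the vertices having no covered copy. For the remaining ones, let $q(u)$ be the least price of a covered copy of $u\in K^+$, and let $q(v)$ be the greatest price of a covered copy of $v\in K^-$. Put $y=q-\pi$, so that $|y|\le3R/2<\theta/16$.

Let $j^*$ be the least integer $j\ge0$ such that at least $k/4$ vertices of $K^+$ have $|y|\le2^j$. Put $j_0=\max\{0,j^*-\mu\}$. Since $2^{j^*}\le\theta/16$, we have $j_0<h$. Define
$$f_j(w)=\sum_{i=j}^h\|y(w)/2^i\|.\tag{3.3}$$
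Apply the threshold test to the functions $f_j-D$, in the order $j=h-1,h-2,\dots,j_0+1$. Let $j(w)$ be the index to which $w$ is assigned, or $j_0$ if $w$ is not reached.

(d) Replace $p$ by
$$p'(u)=q(u)+2^{j(u)}\quad(u\in K^+),\qquad p'(v)=q(v)\quad(v\in K^-).\tag{3.4}$$
For each $j$, trim $\{w\mid j(w)=j\}$ at precision $2^j$. The class obtained for $j=j_0$ is the *successor* of $K$.

**Split**, for a class $K$ of precision $2^h$:

Put $d(w,w')=\omega_h(p(w)-p(w'))$. Apply the threshold test to the functions $-d(\cdot,r)$, $r\in K$, in any order. Every vertex is reached, at the latest by its own function. Trim each set of vertices assigned to the same $r$ at precision $2^h$.

We now estimate the running time. Section 4 shows that there are $O(\log n)$ epochs and that $O(\lambda bn\log n)$ vertices are discarded in expectation.

The market in (b) has $(Q+2)k$ vertices on each side, and $\log N=\tilde O(D)$. We apply Lemma 5 with $\eta=1/(200(Q+2))$, which takes $\tilde O(Q^2D^4)$ rounds. The rest of Refine, and Split, take $O(1)$ expected rounds, with all simultaneous trimmings treated as one matching problem. Hence Step 1 takes
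$$\tilde O(PQ^2D^4)=\tilde O(\lambda^{-9}b^{-2})$$
expected rounds. Step 2 takes $O(1)$ rounds for each discarded pair. The expected total is
$$\tilde O(\lambda^{-9}b^{-2}+\lambda bn)=\tilde O(n^{9/10}b^{7/10})=\tilde O(n^{9/10}s^{7/10}).\tag{3.5}$$
All numbers have polynomial length, and polynomially many processors suffice.

## 4. The Validity of the Algorithm

Conditions (I) and (II) hold after Step 0. We first show that Lemma 5 applies in Refine.

**Lemma 6**: Every stable matching of the market in (b) is perfect.

(Proof) The *offset* of a price for a copy of $w$ is that price minus $p(w)$. In a contract on an arc $a$, the buyer's offset exceeds the seller's by $\gamma_p(a)\ge0$. By (2.3), all multiples of $\tau$ in $[-\theta,\theta]$ lie in the range of $\phi$. Fix a perfect matching of $K$ as in (I), and call its matched vertices *partners*. Consider a stable matching of the market.

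For $u\in K^+$, let $o(u)$ be the least offset of its copies, counting an uncovered copy as $-R$. Suppose $o(u)<-R/2$. A copy attaining $o(u)$ prefers the outlet contracts, by (3.2). Hence both outlets of $u$ are matched to copies of $u$.

This copy also has a contract with every copy of the partner of $u$, with seller's offset in $(o(u),o(u)+\tau]$ and buyer's offset at most $o(u)+2\tau$. These contracts do not block. Hence every copy of the partner is matched to a copy of some $u'$ with $o(u')\le o(u)+2\tau$. Draw an arrow from $u$ to each such $u'$.

Suppose a copy of $u_0$ is uncovered, and let $S$ be the set reachable from $u_0$ by arrows. By induction along shortest arrow paths, $o\le-R+2k\tau<-R/2$ on $S$. The $Q|S|$ copies of the partners of $S$ and the $2|S|$ outlets of $S$ are then all matched to the $(Q+1)|S|$ copies of $S$. This is impossible.

Similarly, for $v\in K^-$, let $o(v)$ be the greatest offset of its copies, counting an uncovered copy as $R$. Suppose $o(v)>R/2+2\tau$. A copy attaining $o(v)$ has a contract with every copy of the partner of $v$, with buyer's offset in $[o(v)-\tau,o(v))$. So every copy of the partner is covered, at offset at least $o(v)-2\tau>R/2$. Such a copy is not matched to an outlet. It is therefore matched to a copy of some $v'$ with $o(v')\ge o(v)-2\tau$.

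Starting from a vertex with an uncovered copy, we obtain as before a nonempty set $S\subseteq K^-$ such that the $(Q+1)|S|$ copies of its partners are matched to its $Q|S|$ copies. This is again impossible.

Thus all copies are covered, and exactly $k$ outlets are matched to copies. By stability, the other $k$ outlets are matched to the $k$ fillers. □

**Lemma 7**: The prices obtained in (c) have the following properties.

(i) If $t>y(u)$ lies in the range of $\phi$, then $q(v)\le\pi(u)+t+\gamma(u,v)$ for every $v\in K^-$ for which $q(v)$ is defined.

(ii) The arcs with $q(v)\ge q(u)+\gamma(u,v)$ contain a matching of size at least $(1-2/Q)k$.

(iii) At most $0.51k$ vertices of $K^+$ have $y>0$, and at most $0.51k$ have $y<0$.

(Proof) Suppose (i) fails, and consider the seller's price $\pi(u)+t$ on $(u,v)$. The seller's offset exceeds $-R$, the buyer's offset is less than $R$, and the former is at most the latter. So this contract is present between the copies attaining $q(u)$ and $q(v)$. It contradicts internal stability.

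At least $Qk-k/100$ matched contracts join two copies, and their arcs satisfy the inequality in (ii). They form a bipartite multigraph on $K$ of maximum degree at most $Q+1$. König's edge-colouring theorem gives (ii).

If $y(u)>0$, each outlet of $u$ is uncovered or matched to a filler. There are at most $k+k/100$ such outlets in all. If $y(u)<0$, internal stability implies that no outlet of $u$ is matched to a filler. At least $k-k/100$ fillers are covered, so there are again at most $k+k/100$ such outlets. This proves (iii). □

**Lemma 8**: Refine and Split preserve (I) and (II). If Refine does not abort, then:

(i) each potential changes by at most $2R\le\theta/16$, and all new precisions are at most $\tau/2$;

(ii) each new class other than the successor has size at most $3k/4$;

(iii) the sizes of the new classes sum to at least $k-2k/Q$ minus the number of rejected vertices.

If Split does not abort, the sizes of its new classes sum to at least the old size minus the number of rejected vertices.

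(Proof) Consider Refine. Assertion (i) follows from (3.4), since $|q-p|\le R$ and $j(w)<h$. It implies that (II) is preserved on arcs leaving $K$, even when other classes are refined at the same time.

Let $u\in K^+$ be a vertex for which $j=j(u)$ is defined. We have $f_{j+1}(u)<D$, because either $j+1=h$ or $u$ was not reached at $j+1$. Let $t$ be the least multiple of $2^j$ greater than $y(u)$. Then $|t|\le\theta$, and by (2.3),
$$\omega(t)\le f_{j+1}(u)+\sum_{i>j}2^{j-i}+\omega_h(t)\le D+\log\Theta+3\le2D.\tag{4.1}$$
So $t$ is in the range of $\phi$. Lemma 7(i) now gives $\gamma_{p'}\ge0$ on all arcs between the remaining vertices of $K$. Trimming supplies the matchings required by (I).

Next, let $a=(u,v)$ have $j(u)\ne j(v)$, and let $j$ be the larger of the two. Suppose $\gamma_{p'}(a)<2\Theta2^j$. Then
$$\Delta=\gamma(a)+q(u)-q(v)=\gamma_{p'}(a)-2^{j(u)}$$
satisfies $|\Delta|\le2\Theta2^j$. By (3.2), $y(v)-y(u)\equiv\gamma(a)-\Delta\pmod{2^h}$. Consequently,
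$$|f_j(u)-f_j(v)|\le\omega(\gamma(a))+\omega_j(\Delta)\le s+\log\Theta+3=b.\tag{4.2}$$
One end is assigned to $j$, and the other is neither rejected nor reached before $j$. Lemma 2 gives $j(u)=j(v)$, a contradiction. This proves (II).

Each arc in Lemma 7(ii) with no rejected end has $\gamma_{p'}\le2^{j(u)}$. By the preceding paragraph, its ends have the same index $j(\cdot)$. It is therefore available for trimming, which proves (iii).

At least $k/4$ vertices of $K^+$ have $|y|\le2^{j_0+\mu}$. For these, $f_j\le\mu+2<D/2-b$ whenever $j\ge j_0$. Since all $\rho_i\le D/2$, they are not reached. This proves (ii).

Now consider Split, with precision $\tau=2^h$. If $a=(u,v)$ has $0\le\gamma_p(a)<2\Theta\tau$, then
$$d(u,v)\le\omega(\gamma(a))+\omega_h(\gamma_p(a))\le b.$$
By the triangle inequality and Lemma 2, its ends are not assigned to different indices. This proves (II). It also shows that every arc of the matching in (I) with no rejected end is available for trimming. □

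The next lemma is the reason for the outlets and for the two cases in (a). It shows that a class cannot remain large for long, because its potentials would accumulate too many digits.

**Lemma 9**: Every unfinished class produced by an epoch from a class of size $k_0$ has size at most $0.99k_0$.

(Proof) By Lemma 8(ii) and the stopping rule, we need only consider a class $K'$ produced by Split. Suppose its size exceeds $0.99k_0$. Let $\hat p$ be the potential at the time of Split. All vertices of $K'$ are within $d$-distance $D/2$ of one vertex, so
$$d(u,u')\le D\qquad(u,u'\in K').\tag{4.3}$$

Consider any one of the $P$ preceding applications of Refine. Use its notation, and let $\theta'=\Theta2^{j_0}$ be the value for its successor. We have $0.99k_0<k\le k_0$, and fewer than $0.01k_0$ vertices of $K^+$ lie outside $K'$. The successor is unfinished, so $j_0=j^*-\mu\ge1$ and
$$\theta'=2^{j^*-4}\le\theta/256.\tag{4.4}$$
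By Lemma 8(i), all later changes to the potential of a vertex total at most $\theta'/8$.

We claim that at least $k_0^2/100$ ordered pairs $(u,u')$ of vertices of $K'^+$ have an index $i$ with
$$\theta'<2^i\le\theta,\qquad\bigl\|(\hat p(u)-\hat p(u'))/2^i\bigr\|\ge1/128.\tag{4.5}$$

Suppose first that $K$ is not aligned. More than $k^2/10$ ordered pairs in $K^+$ satisfy $\|(p(u)-p(u'))/\theta\|>1/64$. At most $0.02k_0k$ of them have a member outside $K'$, which leaves more than $k_0^2/100$. Each potential changes by at most $\theta/512+\theta/2048$ from this point until Split. Hence (4.5) holds with $2^i=\theta$.

Suppose next that $K$ is aligned. The value $y$ is defined for at least $0.99k$ vertices of $K^+$. By the minimality of $j^*$, at least $0.74k$ of them have $|y|>2^{j^*-1}$. By Lemma 7(iii), at least $0.23k$ of these have each sign. Removing the vertices that are not good or not in $K'$ leaves at least $0.11k_0$ of each sign.

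Take such vertices $u$ and $u'$, with $y(u)>0>y(u')$. Since both are good, $\pi(u)\equiv\pi(u')\pmod\theta$. Both receive the same increment $2^{j_0}$ in (3.4). Therefore $\hat p(u)-\hat p(u')$ is congruent modulo $\theta$ to a number $z$ with
$$|z-(y(u)-y(u'))|\le\theta'/4.$$
It follows that $2^{j^*-1}<z\le\theta/4$. Choose $i$ with $2^{i-2}<z\le2^{i-1}$. Then $\theta'<2^i\le\theta$ and $\|z/2^i\|>1/4$. This proves the claim.

The ranges of $i$ in (4.5) for the $P$ applications are disjoint, and all of them are included in the sum defining $d$. Summing over ordered pairs and using (4.3), we obtain
$$\frac{Pk_0^2}{12800}\le\sum_{u,u'\in K'^+}d(u,u')\le Dk_0^2.$$
This contradicts $P=2^{14}D$. □

It follows that there are $O(\log n)$ epochs.

We next count the discarded vertices in an epoch that starts from a class of size $k_0$. There are three sources of loss.

- The terms $2k/Q$ in Lemma 8(iii) total at most $2Pk_0/Q\le2\lambda bk_0$.
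- A vertex reached in Refine does not belong to the successor. Thus every vertex is reached at most once during the epoch, whether in Refine or in Split. By Lemma 2, the expected number of rejected vertices is at most $2\lambda bk_0$.
- Each $\rho_i$ exceeds $D/2$ with probability at most $e^{-\lambda D/2}\le(nL)^{-C}$. Polynomially many are drawn, so for large $C$ the probability of an abort is at most $\lambda$.

Summing over classes and epochs, the expected number of discarded vertices is $O(\lambda bn\log n)$, as used in (3.5).

Finally, at the beginning of Step 2 all classes are finished. Let $W$ be their union. By (I) and (II), all arcs in $W$ have nonnegative reduced cost, and the perfect matching $M$ of $W$ has total reduced cost at most $n$. Its cost is therefore within $n$ of the minimum on $W$. All costs are multiples of a number greater than $n$, so $M$ is optimal on $W$.

Its residual graph consequently has no negative cycle. Adding a new pair $u,v$ creates none, since $u$ has no entering arc and $v$ has no leaving arc. Augmenting along a shortest $u$–$v$ path gives an optimal perfect matching of the enlarged set. The output is thus optimal for every outcome of the random choices. Together with (3.5), this proves the Theorem.

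## 5. Concluding Remarks

The Theorem and Lemma 5 have the following consequences.

**Arbitrary costs.** Let the costs be arbitrary binary numbers, and let $0<\delta\le1/2$. Keep the leading $\lceil\log(1/\delta)\rceil+1$ bits of each cost. In expected time $\tilde O(n^{9/10}\log^{7/10}(1/\delta))$, we obtain a matching that is exactly optimal for costs $\gamma'$ with
$$|\gamma'(a)-\gamma(a)|\le\delta|\gamma(a)|\qquad\text{for every arc }a.\tag{5.1}$$
Rounding to equally spaced values gives instead an error proportional to the largest cost.

**Circulations.** Consider a network with finite integer capacities $\underline c\le0\le\bar c$ and costs as in the Theorem. Put $U=\sum_a(\bar c(a)-\underline c(a))$. Replace each arc by $\bar c(a)$ unit arcs of cost $\gamma(a)$ and $-\underline c(a)$ reversed unit arcs of cost $-\gamma(a)$.

Form an assignment problem with one vertex on each side for each unit arc. Matching $a$ to itself costs 0. Matching $a$ to an arc that starts where $a$ ends costs $\gamma(a)$. For a loop matched to itself, take the cheaper option. Perfect matchings describe arc-disjoint closed trails, and every $0/1$ circulation arises in this way. Hence a minimum-cost circulation is found in expected time $\tilde O(U^{9/10}s^{7/10})$, with a number of processors polynomial in $U$ and the input length. For $m$ arcs of unit capacity, this is $\tilde O(m^{9/10}s^{7/10})$.

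**Greedy matchings.** Given an $n$-vertex graph with ordered edges, form its bipartite double cover, placing the two copies of each edge consecutively. Complete the bipartite graph with further edges placed last. The greedy algorithm selects both copies of an original edge exactly when it selects that edge in the given graph.

Let every vertex prefer earlier edges. On each balanced vertex subset, the unique stable matching is the greedy one. It is also the minimum-cost perfect matching when the $i$th edge costs $-2^{n^2-i}$. Apply Lemma 5 with $\eta=n^{-1/3}$, and then Step 2. This finds the lexicographically first maximal matching deterministically in time $\tilde O(n^{2/3})$, which improves on $\tilde O(\sqrt m)$ when $m$ is polynomially larger than $n^{4/3}$.

Our exact bound is polynomially sublinear only for $s\le n^{1/7-\del}$, with $\del>0$ fixed. The restriction enters through (4.2) and its counterpart for Split, where the ends of a nearly tight arc must have potentials differing in few digits. We have not obtained sublinear time for exact optimization with unrestricted costs. Nor do we obtain such a bound for large capacities, the side rounded in [4]. For these the maximum flow problem is already P-complete [7], and Step 2 has no evident counterpart, since it relies on repairing each discarded pair by a single path.

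## References

[1] V. P. Crawford and E. M. Knoer: Job matching with heterogeneous firms and workers. Econometrica 49 (1981) 437–450.

[2] T. Feder, N. Megiddo and S. A. Plotkin: A sublinear parallel algorithm for stable matching. Theoretical Computer Science 233 (2000) 297–308.

[3] Y. Freund and R. E. Schapire: A decision-theoretic generalization of on-line learning and an application to boosting. J. Computer and System Sciences 55 (1997) 119–139.

[4] S. Fujishige: An $O(m^3\log m)$ capacity-rounding algorithm for the minimum-cost circulation problem: a dual framework of the Tardos algorithm. No. 254 (85-3), Institute of Socio-Economic Planning, University of Tsukuba, February 1985.

[5] D. Gale and L. S. Shapley: College admissions and the stability of marriage. American Mathematical Monthly 69 (1962) 9–15.

[6] A. V. Goldberg, S. A. Plotkin and P. M. Vaidya: Sublinear-time parallel algorithms for matching and related problems. J. Algorithms 14 (1993) 180–213.

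[7] L. M. Goldschlager, R. A. Shaw and J. Staples: The maximum flow problem is log space complete for P. Theoretical Computer Science 21 (1982) 105–111.

[8] R. Greenlaw, H. J. Hoover and W. L. Ruzzo: Limits to Parallel Computation: P-Completeness Theory. Oxford University Press, 1995.

[9] A. Israeli and Y. Shiloach: An improved parallel algorithm for maximal matching. Information Processing Letters 22 (1986) 57–60.

[10] A. Karczmarz, W. Nadara and M. Sokołowski: Strongly polynomial parallel work-depth tradeoffs for directed SSSP. arXiv:2510.19780, 2025.

[11] A. Karczmarz and P. Pilarski: Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171, 2026.

[12] R. M. Karp, E. Upfal and A. Wigderson: Constructing a perfect matching is in random NC. Combinatorica 6 (1986) 35–48.

[13] S. Kopparty and S. Saraf: On the CGGRT criterion for detecting bipartite perfect matchings in NC. arXiv:2607.15554, 2026.

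[14] N. Linial and M. Saks: Low diameter graph decompositions. Combinatorica 13 (1993) 441–454.

[15] E. W. Mayr and A. Subramanian: The complexity of circuit value and network stability. J. Computer and System Sciences 44 (1992) 302–323.

[16] K. Mulmuley, U. V. Vazirani and V. V. Vazirani: Matching is as easy as matrix inversion. Combinatorica 7 (1987) 105–113.

[17] J. B. Orlin: A faster strongly polynomial minimum cost flow algorithm. Operations Research 41 (1993) 338–350.

[18] R. Ostrovsky and W. Rosenbaum: Fast distributed almost stable matchings. Proceedings of the ACM Symposium on Principles of Distributed Computing, 2015.

[19] A. E. Roth, U. G. Rothblum and J. H. Vande Vate: Stable matchings, optimal assignments, and linear programming. Mathematics of Operations Research 18 (1993) 803–828.

[20] É. Tardos: A strongly polynomial minimum cost circulation algorithm. Combinatorica 5 (1985) 247–255.

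[21] C.-P. Teo and J. Sethuraman: The geometry of fractional stable matchings and its applications. Mathematics of Operations Research 23 (1998) 874–891.
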